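# Covariance Guarantees for Expectation Propagation in Sparse Linear Models with Centered or Model-Generated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the covariance error of expectation propagation (EP) and variational bounding (VB) in sparse linear models, without assuming a random, incoherent or well-conditioned design. For Laplace potentials on arbitrary filters and a centered posterior ($X^Ty=0$), the true covariance lies between $1$ and $9\pi/8$ times that of VB, and between $1/2$ and $9/4$ times that of EP, in every direction and dimension. For centered models with potentials $e^{-|s|^p}$, $0<p<2$, dimension-free two-sided bounds hold exactly when $p>1/2$. For data drawn from the model, with Laplace potentials on a basis whose coefficients all enter the measurements, the mean squared error matrix of EP is at most $O(\log^{3/2}n)$ times the average covariance that EP reports.

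## 1 Introduction

Experimental design and error assessment in imaging depend on posterior covariances. In practice these come from a Gaussian approximation, whose error is unknown. Seeger and Nickisch [23] made EP much cheaper to run on image models. They also observed that EP returns larger variances than the simpler VB relaxation, and suggested that VB overpenalizes. The case for either method, and for the extra cost of EP, depends on how these variances compare with the true ones.

In this paper, we prove such comparisons for fixed designs of any size. The model is $y=Xu+\varepsilon$, with $u\in\mathbb R^n$ and $\varepsilon\sim N(0,I)$. Given a matrix $B$ with nonzero rows $b_1^T,\dots,b_q^T$, the posterior is

$$P(u|y)\propto\exp\Big(-\tfrac12\|y-Xu\|^2-\sum_{i=1}^qV(s_i)\Big),\qquad s_i=b_i^Tu,\quad V(s)=|s|^p, \tag{1}$$

where $0<p<2$. The noise level and the prior scales are absorbed into $X$, $y$ and $B$. The Laplace prior of [23] has $p=1$, while for $p<1$ the potentials are not log-concave. We write $H=X^TX$ and assume $H+B^TB\succ0$, so that (1) is normalizable. The posterior is *centered* if $X^Ty=0$. This includes the prior itself ($X=0$).

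There are three main results.

* For centered posteriors and $p>1/2$, the true, EP and VB covariances agree in the Loewner order up to factors depending on $p$ alone. For $p\ge1$, VB never overestimates a variance. For $p\le1/2$, no such two-sided comparison holds (Theorem 1).
* For $p>1/2$ and a proper prior, one VB run on the prior determines the Bayes error and the expected information gain of every non-adaptive design, up to the same factors (Theorem 2).
* Suppose the data follow the model, $p=1$, $B$ is invertible, and $XB^{-1}$ has no zero column. Then in every direction, the mean squared error of EP exceeds its average reported variance by at most a factor $O(\log^{3/2}n)$ (Theorem 3).

Sections 2 and 3 review the two relaxations and earlier work. Section 4 develops the bounds, Section 5 examines their limits, and Section 6 discusses what remains open. Technical proofs are in the Appendix. Unindexed $c,C$ denote positive universal constants, and an unindexed $\pi$ is the number $3.14\ldots$

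## 2 Expectation Propagation

EP [16, 19] fits a Gaussian $N(\mu,S)$ with site parameters $\pi_i\ge0$ and $\nu_i$:

$$S^{-1}=H+\sum_i\pi_ib_ib_i^T,\qquad S^{-1}\mu=X^Ty+B^T\nu .$$

Put $m_i=b_i^T\mu$ and $z_i=b_i^TSb_i$, and note that $\pi_iz_i\le1$. For a fractional parameter $\eta\in(0,1]$, the tilted marginals are

$$\hat P_i(s)\propto e^{-\eta V(s)-\lambda_is^2/2+\beta_is},\qquad \lambda_i=1/z_i-\eta\pi_i\ge0,\quad \beta_i=m_i/z_i-\eta\nu_i .$$

At a *fixed point*, each $\hat P_i$ is normalizable and has mean $m_i$ and variance $z_i$. We then write $\mu_{\rm EP},S_{\rm EP}$. With $g_i=\mathrm E_{\hat P_i}[V'(s)]$, integration by parts shows that a fixed point satisfies

$$g_i=\pi_im_i-\nu_i,\qquad \pi_iz_i=\mathrm{Cov}_{\hat P_i}[s,V'(s)],\qquad H\mu+B^Tg=X^Ty. \tag{2}$$

Much of the evidence for the accuracy of EP is empirical [11, 17], and redundant potentials are known to degrade it [5]. Dehaene and Barthelmé [6, 7] prove error bounds for smooth potentials as the amount of data grows. Rangan, Schniter and Fletcher [21] analyze a variant with averaged variances for large, rotationally invariant random designs. Neither regime covers a nonsmooth prior with a fixed blur or Fourier sampling pattern.

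## 3 Variational Bounding

VB [9, 18] uses the same Gaussian family with $\nu=0$, and optimizes a lower bound on the partition function. Its stationary equations are $\pi_i=p\,(z_i+m_i^2)^{p/2-1}$. For $S\succ0$ and $a>0$, define

$$\Phi_a(S)=H+a\sum_ip\,(b_i^TSb_i)^{p/2-1}\,b_ib_i^T .$$

For a centered posterior $\mu=0$, and the VB equations reduce to $S^{-1}=\Phi_1(S)$.

When $H=0$, this equation defines the Lewis position of a subspace of $\ell_p$ [14], and we borrow the contraction argument of Cohen and Peng [4]. If $S\preceq rS'$ with $r\ge1$, then $\Phi_1(S)^{-1}\preceq r^{1-p/2}\Phi_1(S')^{-1}$. Hence $S\mapsto\Phi_1(S)^{-1}$ is a contraction in the Thompson metric. **Throughout, $S_{\rm VB}$ denotes its unique fixed point**, which does not depend on $y$. The same argument applies to inequalities.

**Lemma 1.** *If $S_1^{-1}\succeq\Phi_{a_1}(S_1)$ and $S_2^{-1}\preceq\Phi_{a_2}(S_2)$, then $S_1\preceq\max\{1,(a_2/a_1)^{2/p}\}\,S_2$.*

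*Proof.* Let $r$ be minimal with $S_1\preceq rS_2$. Then

$$S_1^{-1}\succeq\Phi_{a_1}(S_1)\succeq\min\{1,(a_1/a_2)r^{p/2-1}\}\,S_2^{-1}.$$

Minimality gives $r\le\max\{1,(a_2/a_1)r^{1-p/2}\}$. ∎

The classical tool for bounding a true covariance is the Brascamp–Lieb inequality [3], which needs curvature that the Laplace potential lacks. Gaussian mixture representations avoid this requirement. They have been used for sections of $\ell_p$ balls [1, 8], and for comparing random surfaces with Gaussian fields [24]. Our comparison must in addition recover the self-consistent precisions $\pi_i$, which can be arbitrarily larger than the precision of an isolated potential.

## 4 Bounding the Covariance Error

### 4.1 Centered Posteriors

Define

$$k_p=2^{p/2-1}\frac{\Gamma((3+p)/2)}{\Gamma(5/2)}\le1,\qquad C_p=k_p^{-2/p},\qquad c_p=\begin{cases}1,&1\le p<2,\\(2p-1)^{1/p},&\tfrac12<p<1.\end{cases}$$

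In particular, $k_1=\frac23\sqrt{2/\pi}$ and $C_1=9\pi/8<3.54$.

**Theorem 1.** *Let $\Sigma=\mathrm{Cov}[u|y]$ in model (1), and let $\eta\in(0,1]$.*

*(a) If $p>1/2$, then $\Sigma\succeq c_pS_{\rm VB}$ for every $y$.*

*(b) If $X^Ty=0$, then $\Sigma\preceq C_pS_{\rm VB}$. In this case EP has a fixed point, and every fixed point satisfies $S_{\rm VB}\preceq S_{\rm EP}\preceq C_pS_{\rm VB}$.*

*(c) If $X^Ty=0$ and $p=1$, then*

$$S_{\rm VB}\preceq\Sigma\preceq\tfrac{9\pi}8S_{\rm VB},\qquad \tfrac12S_{\rm EP}\preceq\Sigma\preceq\tfrac94S_{\rm EP},\qquad S_{\rm VB}\preceq S_{\rm EP}\preceq2S_{\rm VB}.$$

*(d) If $p\le1/2$, there are centered models in which both methods overestimate a variance by an arbitrarily large factor.*

In case (c), the true standard deviation of every linear functional of $u$ is between $0.70$ and $1.5$ times the one reported by EP.

The idea is that the exact posterior satisfies the VB equation as a pair of inequalities. One holds for its covariance, the other for its Fisher information.

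**Lemma 2.** *Let $U=-\log P(u|y)$ and, for $p>1/2$, let $J=\mathrm E[\nabla U\nabla U^T|y]$.*

*(i) If $X^Ty=0$, then $\Sigma^{-1}\succeq\Phi_{k_p}(\Sigma)$.*

*(ii) If $p>1/2$, then $\Sigma^{-1}\preceq J\preceq\Phi_a(J^{-1})$ for every $y$, where $a=c_p^{-p/2}$.*

*Proof of (i).* We represent each potential by a subordinator, as in [20]:

$$|s|^p=\int_0^\infty(1-e^{-xs^2/2})\,\Lambda(dx),\qquad \Lambda(dx)=\frac{p\,2^{p/2-1}}{\Gamma(1-p/2)}\,x^{-1-p/2}dx .$$

Let $\omega_1,\dots,\omega_q$ be independent, each the sum of the points of a Poisson process with intensity $\Lambda$. Then $0<\omega_i<\infty$ almost surely, and $\mathrm E\,e^{-\omega_is^2/2}=e^{-|s|^p}$. Put $A=H+\sum_i\omega_ib_ib_i^T$. The posterior is a mixture of the Gaussians $N(0,A^{-1})$, with the law of $\omega$ reweighted by $|A|^{-1/2}$. Writing $\tilde{\mathrm E}$ for the reweighted expectation, we have $\Sigma=\tilde{\mathrm E}A^{-1}$.

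Fix $\theta\in\mathbb R^n$, and let $v=A^{-1}\theta$ and $r_i=b_i^TA^{-1}b_i$. Then

$$\theta^T\Sigma\theta=\tilde{\mathrm E}[v^TAv]=\tilde{\mathrm E}[v^THv]+\sum_i\tilde{\mathrm E}[\omega_i(b_i^Tv)^2]. \tag{3}$$

For measurable $F\ge0$, the Mecke equation [12, Theorem 4.1] gives

$$\mathrm E[\omega_iF(A)]=\int x\,\mathrm E[F(A+xb_ib_i^T)]\,\Lambda(dx).$$

Take $F(A)=|A|^{-1/2}(b_i^TA^{-1}\theta)^2$. The rank-one update formulas give $F(A+xb_ib_i^T)=(1+xr_i)^{-5/2}F(A)$. A beta integral gives $\int x(1+xr)^{-5/2}\Lambda(dx)=p\,k_p\,r^{p/2-1}$. Therefore

$$\tilde{\mathrm E}[\omega_i(b_i^Tv)^2]=p\,k_p\,\tilde{\mathrm E}\bigg[\frac{(b_i^Tv)^2}{r_i^{1-p/2}}\bigg]\ge p\,k_p\frac{(\tilde{\mathrm E}[b_i^Tv])^2}{\tilde{\mathrm E}[r_i^{1-p/2}]}\ge p\,k_p\frac{(b_i^T\Sigma\theta)^2}{(b_i^T\Sigma b_i)^{1-p/2}},$$

by the Cauchy–Schwarz and Jensen inequalities. Also $\tilde{\mathrm E}[v^THv]\ge\theta^T\Sigma H\Sigma\theta$. Substitution into (3) yields $\Sigma\succeq\Sigma\,\Phi_{k_p}(\Sigma)\,\Sigma$, which is the claim.

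*Proof of (ii).* All expectations are conditional on $y$. The density is weakly differentiable, and $J$ is finite because $|s|^{2p-2}$ is locally integrable. Integration by parts gives $\mathrm E[\nabla U]=0$ and $\mathrm E[u\nabla U^T]=I$. The Cramér–Rao bound $J\succeq\Sigma^{-1}$ follows.

Next we project the score onto a marginal, as in [25]. Set

$$\zeta_i=b_i^TJ^{-1}b_i,\qquad \xi_i(s_i)=\zeta_i^{-1}\,\mathrm E[b_i^TJ^{-1}\nabla U\,|\,s_i],$$

so that $\mathrm E[\xi_i^2]\le1/\zeta_i$. For smooth compactly supported $\varphi$, we have $\mathrm E[\varphi(s_i)\nabla U]=b_i\mathrm E[\varphi'(s_i)]$, and hence $\mathrm E[\varphi\xi_i]=\mathrm E[\varphi']$. This has two consequences.

First, $\mathrm E[\nabla U|s_i]=b_i\xi_i$, so that

$$J=H+\sum_ij_i\,b_ib_i^T,\qquad j_i=\mathrm E[V'(s_i)\xi_i].$$

Second, the density $f_i$ of $s_i$ satisfies $f_i'=-\xi_if_i$. Thus $\sup f_i\le\frac12\int|f_i'|\le1/(2\sqrt{\zeta_i})$. Among densities with this bound, the uniform one on $[-\sqrt{\zeta_i},\sqrt{\zeta_i}]$ maximizes negative moments:

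$$\mathrm E|s_i|^{-\gamma}\le\frac{\zeta_i^{-\gamma/2}}{1-\gamma},\qquad0\le\gamma<1 .$$

For $p>1$, we obtain $j_i=p(p-1)\mathrm E|s_i|^{p-2}\le p\,\zeta_i^{p/2-1}$. For $1/2<p\le1$, Cauchy–Schwarz gives

$$j_i\le p\,(\mathrm E|s_i|^{2p-2})^{1/2}\zeta_i^{-1/2}\le(2p-1)^{-1/2}\,p\,\zeta_i^{p/2-1}.\qquad∎$$

*Proof of Theorem 1.* Lemmas 1 and 2 give

$$\Sigma\succeq J^{-1}\succeq c_pS_{\rm VB}\quad(p>1/2),\qquad\qquad\Sigma\preceq C_pS_{\rm VB}\quad(X^Ty=0). \tag{4}$$

Consider an EP fixed point with $X^Ty=0$. Its existence is shown in the Appendix. Both $m_i$ and $g_i$ have the sign of $\beta_i$, while (2) gives $\mu^TH\mu+\sum_ig_im_i=0$. So all $\beta_i$ vanish, and $\pi_i=p\,\mathrm E_{\hat P_i}|s|^p/z_i$. It follows that

$$k_p\,p\,z_i^{p/2-1}\le\pi_i\le p\,z_i^{p/2-1}. \tag{5}$$

The upper bound is Jensen's inequality. The lower bound is Lemma 2(i) for the one-dimensional law $\hat P_i$, since $\eta\pi_i=1/z_i-\lambda_i$. Thus $\Phi_{k_p}(S_{\rm EP})\preceq S_{\rm EP}^{-1}\preceq\Phi_1(S_{\rm EP})$, and Lemma 1 completes (b).

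For $p=1$, the law $\hat P_i$ is a Gaussian scale mixture, so $\mathrm E|s|\le\sqrt{2z_i/\pi}$. It is also symmetric and log-concave, so $\mathrm E[s^2]\le2(\mathrm E|s|)^2$ [22]. Hence

$$\Phi_{1/\sqrt2}(S_{\rm EP})\preceq S_{\rm EP}^{-1}\preceq\Phi_{\sqrt{2/\pi}}(S_{\rm EP}).$$

Lemma 1 gives $S_{\rm EP}\preceq2S_{\rm VB}$ and $\Sigma\preceq(2/\pi)k_1^{-2}S_{\rm EP}=\frac94S_{\rm EP}$. Together with (4), this proves (c). Part (d) is proved in Section 5.1. ∎

For $X=0$, the matrix $\Sigma$ is a multiple of the inertia matrix of the body $\{u:\|Bu\|_p\le1\}$. So for every subspace of $\ell_1^q$, the Lewis ellipsoid and the inertia ellipsoid are homothetic up to a factor $\sqrt{9\pi/8}<1.88$.

### 4.2 Bayesian Experimental Design

Now let $u$ be drawn from the prior, and $y=Xu+\varepsilon$. A design is judged by its Bayes error matrix $M(X)=\mathrm E_y\mathrm{Cov}[u|y]$, or by the mutual information $I(u;y)$. The posteriors involved are not centered, but it suffices to apply Theorem 1 to the prior.

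**Theorem 2.** *Let $1/2<p<2$, let $B$ have rank $n$, and let $S_0$ be the VB covariance of the prior. For every fixed $X$,*

$$c_p(H+S_0^{-1})^{-1}\preceq M(X)\preceq C_p(H+S_0^{-1})^{-1},$$

$$\tfrac{c_p}2\log|I+S_0H|\le I(u;y)\le\tfrac{C_p}2\log|I+S_0H| .$$

*Proof.* Let $\Sigma_0$ and $J_0$ be the covariance and Fisher information of the prior. The best linear estimator gives $M\preceq(H+\Sigma_0^{-1})^{-1}$. Since $\mathrm E_yJ=H+J_0$, Lemma 2(ii) and convexity of the matrix inverse give the van Trees bound $M\succeq(H+J_0)^{-1}$ [26]. Now apply (4) to the prior. For the second claim, insert the first into the identity $I(u;y)=\frac12\int_0^1\operatorname{tr}[H\,M(\sqrt tX)]\,dt$ of [10]. ∎

For a Laplace prior, minimizing $\operatorname{tr}(H+S_0^{-1})^{-1}$ over any family of non-adaptive designs therefore gives a Bayes risk within a factor $3.54$ of the best in that family. This covers the combined wavelet and total variation prior of [23].

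### 4.3 Expectation Propagation with Data

When EP is run on data, its mean is a nonlinear function of $y$, coupled to all the variances. The next result compares the error of this mean with the covariance EP reports.

**Theorem 3.** *Let $p=\eta=1$, let $B$ be invertible, and suppose that $XB^{-1}$ has no zero column. Then EP has exactly one fixed point for each $y$. If $(u,y)$ is drawn from the model and $L=\log(4en)$, then*

$$M(X)\preceq\mathrm E\big[(\mu_{\rm EP}-u)(\mu_{\rm EP}-u)^T\big]\preceq C\,L^{3/2}\,\mathrm E[S_{\rm EP}]. \tag{6}$$

*In the opposite direction, the eigenvalues $\kappa_1,\dots,\kappa_n$ of $M(X)^{-1}S_{\rm EP}$ satisfy $\mathrm E\big[n^{-1}\sum_j\sqrt{\kappa_j}\big]\le C$.*

Poincaré inequalities have been used to control fixed-design estimators with smooth, strongly convex losses [13]. Here the effective curvature has no uniform upper or lower bound. We show that where the curvature at site $i$ is large, the bounded quantity $g_i$ increases quickly with $u_i$. Such regions are therefore thin, and a weighted inequality absorbs them.

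Changing variables to $Bu$, we assume $B=I$, so that $\mu=m$.

#### The free energy and its Hessian

For $\lambda>0$ and $\beta\in\mathbb R$, consider the density $Z^{-1}e^{-|s|-\lambda s^2/2+\beta s}$. Denote its mean by $m$ and its variance by $z$, and put $g=\mathrm E[\operatorname{sign}s]$ and $\tau=1-\lambda z$. Integration by parts gives

$$g=\beta-\lambda m,\qquad\tau=\mathrm{Cov}[s,\operatorname{sign}s]=\mathrm E|s|-mg,\qquad0<\tau\le\min\{1,\sqrt z\}. \tag{7}$$

As in any minimal exponential family, $(\lambda,\beta)\mapsto(m,z)$ is a diffeomorphism onto an open set. On that set define

$$G(m,z)=\beta m-\tfrac12\lambda(m^2+z)-\log Z+\tfrac12\log z .$$

Then $\partial_mG=g$ and $\partial_zG=\tau/(2z)$.

At an EP fixed point, all $\pi_i$ are positive by (2). Since $X$ has no zero column,

$$\lambda_i=\min\Big\{\|Xv\|^2+\sum_{j\ne i}\pi_jv_j^2:\ v_i=1\Big\}>0 . \tag{8}$$

The fixed points are therefore exactly the stationary points of the following form of the free energy of [19]:

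$$\mathcal F(m,S)=\tfrac12\|y-Xm\|^2+\tfrac12\operatorname{tr}(HS)-\tfrac12\log|S|+\sum_iG(m_i,S_{ii}).$$

At such a point, $\pi_i=\tau_i/z_i$. The next lemma is proved in the Appendix.

**Lemma 3.** *The second derivative of $G$ in the direction $(\delta m,\delta z)=(a,zx)$ equals*

$$D\,(a-\rho\sqrt z\,x)^2+(\alpha-\tau/2)\,x^2,$$

*where $\tau/z\le D\le C\tau/z$, $\ \rho^2\le C\log(e/\tau)$ and $\alpha\ge c\tau$.*

Perturb a fixed point by $\delta m=a$ and $\delta S=S^{1/2}\Delta S^{1/2}$, with $\Delta$ symmetric. Put $x_i=\delta S_{ii}/z_i$ and $\ell_i=a_i-\rho_i\sqrt{z_i}\,x_i$. The Hessian of $\mathcal F$ is the quadratic form

$$K(a,\Delta)=\|Xa\|^2+\sum_iD_i\ell_i^2+\sum_i\alpha_ix_i^2+\tfrac12\Big(\|\Delta\|_F^2-\sum_i\tau_ix_i^2\Big).$$

The last bracket is nonnegative. Indeed, let $v_i$ be the $i$-th column of $S^{1/2}$, normalized to unit length. Then $x_i^2=(v_i^T\Delta v_i)^2\le v_i^T\Delta^2v_i$, and $\sum_i\tau_iv_iv_i^T\preceq I$. We claim that

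$$\|\Delta\|_F^2\le C\,K,\qquad a^TS^{-1}a\le C\,L\,K. \tag{9}$$

The first bound follows from $\alpha_i\ge c\tau_i$. For the second, write $a^TS^{-1}a=\|Xa\|^2+\sum_j\pi_ja_j^2$. If $\tau_j\ge1/(4n)$, then

$$\pi_ja_j^2\le2\pi_j\ell_j^2+2\tau_j\rho_j^2x_j^2\le2D_j\ell_j^2+CL\,\alpha_jx_j^2 .$$

Every site satisfies $\pi_ja_j^2\le\tau_j\,a^TS^{-1}a$. The remaining sites thus contribute at most $\frac14a^TS^{-1}a$, which proves (9).

If $\tau_i\le1/4$, site $i$ may be counted among the remaining sites, whose contribution is then at most $\frac12a^TS^{-1}a$. In that case (9) also holds with $K$ replaced by $K_i=K-D_i\ell_i^2$. For every $i$, the form $K_i$ is nonnegative.

By (9), all fixed points are nondegenerate. The Appendix deduces that there is exactly one, that it is smooth in $y$, and that $\|m\|_1\le n+\|y\|^2/4$.

#### Large curvature is confined to thin regions

Use the error $d=m-u$ as variable, and regard $(u,\varepsilon)$ as parameters. They enter $\mathcal F$ only through

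$$\tfrac12\|\varepsilon-Xd\|^2+\sum_iG(d_i+u_i,S_{ii}).$$

The derivative of the stationary value with respect to $u_i$ is $g_i$. Its second derivative is a Schur complement:

$$\frac{\partial g_i}{\partial u_i}=\min_{a,\Delta}\big\{K_i(a,\Delta)+D_i(1+\ell_i)^2\big\}\ge0 . \tag{10}$$

We claim that

$$D_i\le C\sqrt L\,\big(1+\partial g_i/\partial u_i\big). \tag{11}$$

If $\tau_i>1/(4\sqrt L)$, then (7) gives $D_i\le C\tau_i/z_i\le C/\tau_i$, which suffices.

Otherwise, (9) holds for $K_i$. Since $a_i^2\le z_i\,a^TS^{-1}a$ and $x_i^2\le\|\Delta\|_F^2$, we get $\ell_i^2\le R_iK_i$ with $R_i=Cz_i(L+\log(e/\tau_i))$. The minimum in (10) is then at least $D_i/(1+D_iR_i)$. Moreover,

$$D_iR_i\le C\tau_i\big(L+\log(e/\tau_i)\big)\le C\sqrt L .$$

This proves (11).

We combine it with a weighted Hardy inequality. Let $s$ have density $\frac12e^{-|s|}$, and let $g:\mathbb R\to[-1,1]$ be smooth and nondecreasing. Then, for smooth $\varphi$,

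$$\mathrm{Var}[\varphi(s)]\le8\,\mathrm E\bigg[\frac{\varphi'(s)^2}{1+g'(s)}\bigg]. \tag{12}$$

To see this, note that $\int_0^s(1+g')e^{t/2}dt\le4e^{s/2}$ for $s>0$. By Cauchy–Schwarz,

$$(\varphi(s)-\varphi(0))^2\le4e^{s/2}\int_0^s\frac{\varphi'(t)^2}{1+g'(t)}\,e^{-t/2}dt .$$

Integrate against $e^{-s}$ and exchange the integrals. The half-line $s<0$ is treated in the same way.

#### Proof of Theorem 3

Fix $\theta$, and let $\varphi(u,\varepsilon)=\theta^Td$. This function is smooth and square integrable. By uniqueness of the fixed point it is odd, so its mean is zero.

Let $(a,\Delta)$ be the inverse Hessian of $\mathcal F$ applied to $(\theta,0)$, so that $K(a,\Delta)=\theta^Ta$. By (9), $(\theta^Ta)^2\le CL\,(\theta^TS\theta)\,K(a,\Delta)$. Hence

$$K(a,\Delta)\le CL\,\theta^TS\theta .$$

Implicit differentiation gives $\nabla_\varepsilon\varphi=Xa$ and $\partial\varphi/\partial u_i=-D_i\ell_i$.

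The variance of a function of independent variables is at most the sum of its expected variances in each variable separately (the Efron–Stein inequality [2]). We use the Gaussian Poincaré inequality in $\varepsilon$, and (12) in $u_i$ with $g=g_i$. By (11),

$$\mathrm E[\varphi^2]\le\mathrm E\bigg[\|Xa\|^2+8\sum_i\frac{D_i^2\ell_i^2}{1+\partial g_i/\partial u_i}\bigg]\le C\sqrt L\;\mathrm E[K(a,\Delta)]\le CL^{3/2}\,\theta^T\mathrm E[S]\theta .$$

This is the right inequality in (6). The left one holds because the posterior mean minimizes squared error.

For the last claim, (2) gives $g=X^T(\varepsilon-Xd)$. Thus $g^Td\le\|\Pi\varepsilon\|^2/4$, where $\Pi$ projects onto the range of $X$. By (7),

$$\sum_i\mathrm E_{\hat P_i}|s|\le n+g^Tm\le n+\|u\|_1+\|\Pi\varepsilon\|^2/4,$$

and the right side has expectation at most $9n/4$. Log-concavity gives $\sqrt{z_i}\le C\,\mathrm E_{\hat P_i}|s|$ (see the Appendix).

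Here $S_0=I$, so Theorem 2 gives $M^{-1}\preceq H+I$. Using the triangle inequality for the nuclear norm and $S^{1/2}HS^{1/2}\preceq I$,

$$\sum_j\sqrt{\kappa_j}\le\bigg\|\begin{pmatrix}X\\I\end{pmatrix}S^{1/2}\bigg\|_*\le n+\sum_i\sqrt{z_i}.$$

Taking expectations completes the proof. ∎

## 5 Examples

### 5.1 The Threshold at $p=1/2$

Take $X=0$, variables $t,u_1,\dots,u_N$, and the $2N$ filter responses $u_j$ and $u_j-t$. By symmetry and uniqueness, all VB site precisions share one value $\pi_1$. Then

$$z_i=\frac{1+1/N}{2\pi_1},\qquad\mathrm{Var}_{\rm VB}[t]=\frac2{N\pi_1}.$$

The VB equation reads $p\,z_i^{p/2}=(1+1/N)/2$. So $\mathrm{Var}_{\rm VB}[t]\asymp1/N$, where implied constants in this subsection depend on $p$.

The true marginal of $t$ is proportional to $h(t)^N$. With $f(s)=e^{-|s|^p}$,

$$h(t)=\frac{(f*f)(t)}{\|f\|_2^2}=1-\frac{\|f-f(\cdot-t)\|_2^2}{2\|f\|_2^2}.$$

Let $p\le1/2$ and $0<|t|\le1/4$. In the squared norm of the difference, the region $|s|\le2|t|$ contributes $O(|t|^{1+2p})$, and the region $|s|>1$ contributes $O(t^2)$. In between, the integrand is of order $t^2|s|^{2p-2}$. Therefore

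$$1-h(t)\asymp\begin{cases}|t|^{1+2p},&p<1/2,\\t^2\log(1/|t|),&p=1/2.\end{cases}$$

Put $r_N=N^{-1/(1+2p)}$ in the first case and $r_N=(N\log N)^{-1/2}$ in the second. Then $h^N$ is bounded below on $|t|\le r_N$, and it decays at least exponentially in $|t|/r_N$ on $r_N\le|t|\le1/4$. For $|t|>1/4$, the function $h$ is bounded away from $1$ and $t^2h$ is integrable. That region contributes an amount exponentially small in $N$.

Hence $\mathrm{Var}[t]=O(r_N^2)=o(1/N)$. Since $S_{\rm EP}\succeq S_{\rm VB}$, this proves Theorem 1(d).

### 5.2 Sharpness for Laplace Potentials

For $p=1$, the same model has $h(t)=(1+|t|)e^{-|t|}$, so $N\,\mathrm{Var}[t]\to1$. Also $N\,\mathrm{Var}_{\rm VB}[t]=1+1/N$. The constant in $\Sigma\succeq S_{\rm VB}$ is therefore optimal. A single Laplace variable has variance $2$ and VB variance $1$, so the best upper constant lies in $[2,9\pi/8]$.

The upper bound for VB needs some restriction on $y$. Take $n=q=1$, $B=1$, $X=\delta$ and $y=1/\delta$, and let $\delta\to0$. The posterior is asymptotically half-normal, with variance of order $\delta^{-2}$. VB run on these data has $m=z$ and $\delta^2=1/z-(z+z^2)^{-1/2}$, so its variance is only of order $\delta^{-1}$.

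## 6 Discussion

For centered models with $1/2<p<2$, the EP and VB covariances are correct in all directions, up to constants that depend on neither the design nor the filters. For centered Laplace models, the ordering of VB below EP observed in [23] always holds, and VB also lies below the truth. The gap between the two methods is then at most a factor of two.

The guarantee with data is weaker. Theorem 3 requires independent Laplace coefficients and averages over $y$. It bounds overconfidence in every direction, but underconfidence only on average over directions. We do not know whether its logarithmic factor is necessary, or whether it extends to overcomplete filters. Theorem 2 does cover such filters, but it concerns a covariance computed from the prior and the design alone.

All our results concern exact fixed points. They do not address the breakdown of EP under Lanczos variance estimates reported in [23].

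## Appendix

We use a standard fact [15, 22]: a log-concave density on $\mathbb R$ with mean $m$ and variance $z$ satisfies

$$f(s)\le Cz^{-1/2}e^{-c|s-m|/\sqrt z}. \tag{13}$$

In particular, $\sqrt z\le C\,\mathrm E|s|$. We also use that any density bounded by $R$ has variance at least $1/(12R^2)$.

**Proof of Lemma 3.** Let $\xi=(s-m)/\sqrt z$ have third and fourth cumulants $\gamma_3,\gamma_4$. Put $w=\gamma_4+2-\gamma_3^2$ and $\bar\lambda=\lambda z=1-\tau$. By (13), $|\gamma_3|,|\gamma_4|\le C$. Moreover $w=\mathrm E[(\xi^2-\gamma_3\xi-1)^2]\ge c$. This holds because $\xi$ has a bounded density, and a monic quadratic has modulus below $\delta$ only on a set of length at most $4\sqrt\delta$.

The function $G-\frac12\log z$ is the Legendre dual of $\log Z$. Its Hessian in the moments of $(\xi,\xi^2)$ is the inverse covariance matrix of these statistics. Let $\bar a=a/\sqrt z$. Along the given direction, the two moments are $t\bar a$ and $1+tx+t^2\bar a^2$. The derivative of the dual with respect to the second moment is $-\bar\lambda/2$. So the second derivative of $G$ is

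$$\tau\bar a^2+\frac{(x-\gamma_3\bar a)^2}w-\frac{x^2}2 .$$

Completing the square gives the stated form, with

$$Dz=\tau+\frac{\gamma_3^2}w,\qquad\rho=\frac{\gamma_3}{\gamma_3^2+\tau w},\qquad\alpha=\frac\tau{\gamma_3^2+\tau w}-\frac{\bar\lambda}2 .$$

It remains to prove that $\gamma_3^2\le C\tau^2\log(e/\tau)$, which yields the bounds on $D$ and $\rho$, and that $\alpha\ge c\tau$.

Tilt the law by $e^{t\xi}$. This changes only $\beta$, and turns $\tau$ into $\tau(t)=1-\bar\lambda\,\mathrm{Var}_t[\xi]\in(0,1)$. Let $s'$ be an independent copy of $s$, with standardized value $\xi'$. By (7),

$$\psi(t):=\log\tau(t)+2\log\mathrm E[e^{t\xi}]=\log\mathrm E\big[2(s-s')\,\mathrm I_{\{s'<0<s\}}\,e^{t(\xi+\xi')}\big]. \tag{14}$$

Thus $\psi$ is convex. Differentiating its definition gives

$$\psi'(0)=-\bar\lambda\gamma_3/\tau,\qquad\psi''(0)=2-\bar\lambda r,\qquad r:=(\tau\gamma_4+\bar\lambda\gamma_3^2)/\tau^2 .$$

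*The bound on $\gamma_3$.* For $\tau\ge1/2$ it is immediate. For $\tau<1/2$, we have $\mathrm{Var}_t[\xi]\le1/\bar\lambda\le2$ for all $t$. Hence

$$\log\tau+t\psi'(0)\le\psi(t)\le2t^2 .$$

Optimizing over $t$ gives $\psi'(0)^2\le8\log(1/\tau)$, as required.

*The bound on $\alpha$.* Since $\gamma_3^2+\tau w=\tau(2+\tau r)$, we have $2+\tau r>0$ and

$$\alpha=\frac{\tau\,\psi''(0)}{2(2+\tau r)} .$$

If $\tau\ge1/2$, then $r\le C$. If $\tau<1/2$, then $\psi''(0)\ge0$ gives $r\le4$. So it suffices to show that $\psi''(0)\ge c$.

By (14), $z\psi''(0)$ is the variance of $s+s'$ under the product law reweighted by $(|s|+|s'|)\mathrm I_{\{s'<0<s\}}$. This is a mixture of two product laws. In both, $s$ and $s'$ are conditioned on their signs, and one of them is further reweighted by its absolute value.

By symmetry, assume $\Pr(s>0)\ge1/2$. The conditional density $f_+$ of $s$ given $s>0$ is at most $C/\sqrt z$, so its variance satisfies $z_+\ge cz$. It is log-concave, so its mean satisfies $m_+\ge c\sqrt{z_+}$. Applying (13) to $f_+$ shows that the reweighted density $sf_+(s)/m_+$ is at most $C/\sqrt{z_+}$. Its variance is therefore also at least $cz$.

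In each mixture component, $s$ is thus independent of $s'$ and has variance at least $cz$. The variance of $s+s'$ under the mixture is at least $cz$ as well. ∎

**The fixed point in Theorem 3.** For $t\in[0,1]$, replace $X$ and $y$ by

$$X_t=\begin{pmatrix}\sqrt t\,X\\\sqrt{1-t}\,I\end{pmatrix},\qquad y_t=\begin{pmatrix}\sqrt t\,y\\0\end{pmatrix}.$$

At $t=0$, every cavity has $\lambda_i=1$ and $\beta_i=0$, so there is exactly one fixed point. We show that all fixed points, for all $t$, lie in a compact subset of the domain of $\mathcal F$.

By (2), $g^Tm=(y_t-X_tm)^TX_tm\le\|y\|^2/4$. Then (7) gives

$$\|m\|_1\le\sum_i\mathrm E_{\hat P_i}|s|\le n+\|y\|^2/4,$$

so $m_i$ and $z_i$ are bounded. The inequalities $\pi_i\le z_i^{-1/2}$ and $1/z_i\le(X_t^TX_t)_{ii}+\pi_i$ bound $\pi_i$ and $1/z_i$. Hence $\lambda_i$ and $\beta_i=\lambda_im_i+g_i$ are bounded too.

If $\tau_i\le1/2$, then $\lambda_i\ge1/(2z_i)$. In that case $(\lambda_i,\beta_i)$ lies in a fixed compact set, on which $\tau$ is positive and continuous. So all $\tau_i$, and with them all $\pi_i$, are bounded away from zero. By (8), so are all $\lambda_i$. This gives compactness.

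Every fixed point is nondegenerate by (9). By compactness and the implicit function theorem, their number is finite and locally constant in $t$. It therefore equals one at $t=1$. The same theorem gives smoothness in $y$. ∎

**Existence in Theorem 1(b).** Keep $\nu=0$, and consider the parallel EP update of positive site precisions. It sets $\pi_i'=(1/\hat z_i-\lambda_i)/\eta$, where $\hat z_i$ is the variance of $\hat P_i$. This map is continuous. The argument for (5) gives $\pi_i'>0$ and

$$k_p\,p\,(\eta\pi_i')^{1-p/2}\le\pi_i'\le p\,(\lambda_i+\eta\pi_i')^{1-p/2}.$$

The left inequality bounds $\pi_i'$ below by some $r_0>0$. The right one shows that $\pi_i'$ grows sublinearly in $\lambda_i$, and $\lambda_i\le1/z_i$ grows at most linearly in $\max_j\pi_j$. For large $r_1$, the update thus maps $[r_0,r_1]^q$ into itself. Brouwer's theorem provides a fixed point. ∎

## References

1. F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. *Bulletin of the Hellenic Mathematical Society*, 64, 2020.
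2. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
3. H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.
4. M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Symposium on Theory of Computing*, 2015.
5. J. Cunningham, P. Hennig, and S. Lacoste-Julien. Gaussian probabilities and expectation propagation. arXiv:1111.6832, 2011.
6. G. Dehaene and S. Barthelmé. Bounding errors of expectation-propagation. In *Advances in Neural Information Processing Systems 28*, 2015.
7. G. Dehaene and S. Barthelmé. Expectation propagation in the large data limit. *Journal of the Royal Statistical Society B*, 80, 2018.
8. A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability*, 46, 2018.
9. M. Girolami. A variational method for learning sparse and overcomplete representations. *Neural Computation*, 13, 2001.
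10. D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.
11. M. Kuss and C. Rasmussen. Assessing approximate inference for binary Gaussian process classification. *Journal of Machine Learning Research*, 6, 2005.
12. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
13. L. Lei, P. Bickel, and N. El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields*, 172, 2018.
14. D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.
15. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.
16. T. Minka. Expectation propagation for approximate Bayesian inference. In *Uncertainty in Artificial Intelligence 17*, 2001.
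17. H. Nickisch and C. Rasmussen. Approximations for binary Gaussian process classification. *Journal of Machine Learning Research*, 9, 2008.
18. H. Nickisch and M. Seeger. Convex variational Bayesian inference for large scale generalized linear models. In *International Conference on Machine Learning 26*, 2009.
19. M. Opper and O. Winther. Expectation consistent approximate inference. *Journal of Machine Learning Research*, 6, 2005.
20. N. Polson and J. Scott. Local shrinkage rules, Lévy processes and regularized regression. *Journal of the Royal Statistical Society B*, 74, 2012.
21. S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.
22. A. Saumard and J. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys*, 8, 2014.
23. M. Seeger and H. Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference. arXiv:1012.3584, 2010.
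24. M. Sellke. Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. Preprint, 2024.
25. A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.
26. H. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
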